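# When is Unsupervised Disentanglement Possible in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Horan, Richardson and Weiss showed that independent non-Gaussian factors can be recovered from unlabeled data when the generator is a local isometry. Their guarantee is for infinite data, and their algorithm relies on near neighbors, which require a sample exponential in the number of factors. We give an algorithm that, at any fixed accuracy, runs in time polynomial in the number of factors and the ambient dimension. We assume that the factors have regular, uniformly non-Gaussian densities, and that the generator and some encoder for it are networks with smooth activations, bounded depth and bounded spectral norms. The weights and widths are otherwise arbitrary, and neither network is known. If local isometry and the encoder are accurate to within $\epsilon$ on average, the output has mean correlation coefficient at least $1-C\epsilon^{1/96}$ with the true factors, where $C$ does not depend on any dimension. The algorithm solves two convex programs and rounds the result. The exponent of its running time depends on $\epsilon$ and on the assumed bounds, and is large.

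## 1 Introduction

Consider images of a scene controlled by a hundred independent factors, such as the positions, poses and colors of its objects. No dataset will contain two images that nearly agree in all hundred. Can an efficient algorithm still find the factors without labels?

For unrestricted generators the factors are not identifiable [19, 24]. Horan, Richardson and Weiss [18] found two general assumptions that restore identifiability: local isometry and non-Gaussianity. They unfold the manifold with Hessian eigenmaps (HLLE) [13] and find the axes with independent component analysis (ICA). They also name the need for dense sampling as a major limitation. Their experiments use 3000 images for two factors, and a comparable density for $d$ factors requires exponentially many.

We remove this limitation for data that a shallow autoencoder can represent. Suppose that the generator is a bounded-depth, bounded-norm network, and that some network of the same kind can read the factors off an image. We prove that under quantitative forms of local isometry and non-Gaussianity, **the existence of this encoder is enough to recover the factors, to any fixed average accuracy, in polynomial time and without labels.** The weights need not be random, sparse or generic. The data are i.i.d., with no auxiliary variables. We know of no earlier polynomial-time guarantee for this problem.

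The algorithm keeps the two stages of HLLE+ICA and replaces both.

To unfold the manifold, it seeks the encoder of largest variance among those that do not expand distances infinitesimally. This condition can be checked at a single data point, so it needs no neighbors. Independence forces every near-maximizer to be almost linear in the factors, and we show that a near-maximizer exists among polynomials of dimension-independent degree.

Unfolding leaves a small constant error per factor, which may have an arbitrary structure. We cannot control its effect on the fourth moments that ICA normally uses. We therefore estimate a Stein kernel by a second convex program. This estimate is stable under such errors, and its eigenvectors are the axes.

## 2 Local isometry + non-Gaussianity + a shallow encoder make disentanglement tractable

We observe independent copies of
$$x=g(z)+s\xi\in\mathbb R^n,$$
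where $z\in\mathbb R^d$ holds the factors, $\xi$ is independent standard Gaussian noise, and $nd\ge2$. The noiseless case $s=0$ is included. Write $J=Dg(z)$ for the Jacobian.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. We measure errors per factor, by
$$[\![X]\!]=\big(\mathbb E\|X\|^2/d\big)^{1/2}.$$
One number $B\ge2$ bounds all the parameters of the model. Constants $C$ depend only on $B$, and constants $K$ only on $B$ and $\epsilon$. Both may change from line to line.

**Networks:** A *network of complexity $B$* is a composition of at most $B$ layers $h\mapsto\sigma(Wh+b)$ with $\|W\|_{\rm op}\le B$. The map $\sigma$ splits its input into disjoint blocks of at most $B$ coordinates and applies a gate to each. A gate has at most $B$ outputs, and its Jacobian is bounded by $B$ and is $B$-Lipschitz. The network is *smooth* if the gates also have $B$-Lipschitz second derivatives. Widths and biases are unrestricted. Examples of gates are the identity, tanh, softplus and sine.

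**(A1) Non-Gaussianity:** The $z_i$ are independent, with mean 0 and variance 1. Each has a density $p_i\le B$ that is positive on an interval and zero elsewhere, and satisfies the Poincaré inequality $\operatorname{Var}\phi(z_i)\le B\,\mathbb E\phi'(z_i)^2$. Its *Stein kernel*
$$\tau_i(t)=\frac1{p_i(t)}\int_t^\infty u\,p_i(u)\,du$$
is $B$-Lipschitz on that interval, and $\operatorname{Var}\tau_i(z_i)\ge1/B$.

The Stein kernel is nonnegative, has mean 1, and satisfies $\mathbb E\,z_i\phi(z_i)=\mathbb E\,\tau_i(z_i)\phi'(z_i)$. It is constant exactly when $z_i$ is Gaussian. We write $\tau=\operatorname{diag}(\tau_i(z_i))$.

**(A2) Local isometry:** The generator $g$ is a smooth network of complexity $B$, with $\|g(0)\|\le(nd)^B$. For some constant matrix $G$ with $B^{-1}I\preceq G\preceq BI$,
$$[\![J^TJ-G]\!]\le\epsilon.$$

**(A3) Shallow encoder:** Some network $e$ of complexity $B$ satisfies $[\![e(g(z))-z]\!]\le\epsilon$.

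**The algorithm** knows $d$, $B$ and $\epsilon$. Set $\delta=\epsilon^{1/12}$ and $\kappa=\delta^{-1/4}$. Let $\mathcal P$ be the set of polynomial maps on $\mathbb R^n$ of degree at most $K_1$ whose nonconstant coefficients have Euclidean norm at most $(nd)^{K_1}$. The constants $K_1$ and $C_1$ are fixed in Lemma 2. Each step estimates its expectations from a fresh batch of samples.

- **Unfold.** Over $F\in\mathcal P$, with any number of outputs, solve
$$\max\ \operatorname{tr}\operatorname{Cov}F(x)\quad\text{s.t.}\quad \mathbb E\operatorname{tr}(DF^TDF-I)_+\le C_1\epsilon d,\quad \mathbb E\|DF\|^2\le C_1d.\tag{1}$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. If $F$ has coefficient matrix $L$, then (1) is a convex program in $L^TL$. Center $F$, and pad it with zeros so that it has at least $d$ outputs. Let $U(x)$ be $DF(x)$ with its singular values capped at 1.

- **Whiten.** Let the columns of $\hat Q$ be the top $d$ eigenvectors of $(\operatorname{Cov}F)^{1/2}$. Let the diagonal matrix $\Lambda$ hold their eigenvalues, clipped to $[B^{-1/2},B^{1/2}]$. Put $y=\Lambda^{-1}\hat Q^TF$ and $\hat J=U^T\hat Q\Lambda$.

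- **Fit the Stein kernel.** Over $\Phi\in\mathcal P$ with $d$ outputs, solve the convex program
$$\min\ \mathbb E\|D\Phi\,\hat J\|^2-2\,\mathbb E\langle y,\Phi-\mathbb E\Phi\rangle\quad\text{s.t.}\quad\mathbb E\operatorname{dist}(D\Phi,\mathcal B)^2\le C_1\kappa^2\epsilon^2d.\tag{2}$$
Here $\mathcal B=\{V:\|V\|_{\rm op}\le C_1\kappa\}$ and the distance is Frobenius. Let $T(x)$ be the symmetric part of $D\Phi\,\hat J-I$.

- **Find the axes.** Among rank-$d$ orthogonal projectors on the space of symmetric matrices, let $\Pi$ minimize $\mathbb E\|(I-\Pi)T\|^2$. Round $\Pi$ to an orthogonal matrix $O$ as in Lemma 5. Output $\hat z(x)=O^Ty(x)$.

**Definition:** The *mean correlation coefficient* (MCC) of $\hat z$ is $\max_\pi\frac1d\sum_i|\operatorname{corr}(\hat z_{\pi(i)},z_i)|$, with the maximum taken over permutations.

**Theorem 1:** *For every $B\ge2$ and $\epsilon\in(0,1)$ there are $C=C(B)$ and $K=K(B,\epsilon)$ with the following property. Assume (A1)–(A3) and $0\le s\le1/K$. Using $(nd)^K$ unlabeled samples and $(nd)^K$ operations, the algorithm returns a polynomial map $\hat z$. With probability at least $0.9$, there is a signed permutation matrix $P$ such that, on a fresh sample,*
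$$\frac1d\,\mathbb E\|\hat z(x)-Pz\|^2\le C\epsilon^{1/96}.$$
*In particular, the MCC of $\hat z$ is at least $1-C\epsilon^{1/96}$.*

We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive. If (A2) and (A3) hold exactly, then $\epsilon$ can be chosen freely, so every fixed accuracy is reached in polynomial time.

**Proof:** We may assume that $\epsilon$ is small in terms of $B$, since otherwise $\hat z=0$ suffices. The lemmas below are proved in Section 4.

Lemma 2 provides good feasible points for both programs. Lemma 3 then gives an orthogonal matrix $R$ with $[\![y-Rz]\!]\le C\delta$. Let $r_1,\dots,r_d$ be the columns of $R$, and let $\Pi_0$ project onto the span of the matrices $r_ir_i^T$. Lemma 4 gives $\|\Pi-\Pi_0\|^2\le\theta^8d$ with $\theta=C\epsilon^{1/192}$. Lemma 5 gives $\|O-RP^T\|\le C\theta\sqrt d$ for a signed permutation $P$. Therefore
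$$[\![\hat z-Pz]\!]\le[\![y-Rz]\!]+[\![(O-RP^T)^TRz]\!]\le C\theta.$$
Section 4.6 bounds the number of samples and operations. The MCC bound follows because $|\operatorname{corr}(a,z_i)|\ge\operatorname{corr}(a,z_i)^2\ge1-\mathbb E(a-z_i)^2$ for any random variable $a$. ∎

## 3 How restrictive are the assumptions?

The Poincaré inequality in (A1) is a quantitative form of the connected support assumed in [18]. The factor laws are unknown and may differ. The uniform law, used in the experiments of [18], has $\tau(t)=(3-t^2)/2$. The Laplace law has $\tau(t)=(1+\sqrt2|t|)/2$. Both satisfy (A1).

The main theorem of [18] assumes local isometry in coordinates $Af(z)$, for a matrix $A$ and a pointwise map $f$. In (A2) this corresponds to taking the standardized $f(z)$ as the factors and $G=A^TA$. We need the condition only on average, which is the form encouraged by the path-length regularizer of StyleGAN2 [21].

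For an example in which all factors interact, let $c:\mathbb R\to\mathbb R^2$ be a smooth injective unit-speed curve that follows a straight line outside a bounded set, such as a Swiss roll with straightened ends. Its inverse extends to the plane with bounded first and second derivatives. If $W^TW=I$, the layer $h\mapsto(c((Wh+b)_j))_j$ is a local isometry. It is undone by inverting $c$, subtracting $b$ and applying $W^T$. Any bounded stack of such layers, with arbitrary dense $W$, satisfies (A2) and (A3) exactly. Adding $\epsilon$ times any smooth network of bounded complexity that vanishes at 0 preserves both with error $O(\epsilon)$. So the manifold need not be flat.

The theorem applies when there are no near neighbors at all. Suppose $s=0$ and (A3) holds exactly. Two samples then satisfy $\|x-x'\|\ge\|z-z'\|/C$. The density bound and the volume of a ball give $\Pr(\|z-z'\|\le\sqrt d/(10B))\le2^{-d}$. So among $2^{d/3}$ samples, with probability at least $1-2^{-d/3}$, even the closest pair is a constant fraction of the typical distance apart.

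Assumption (A3) is the main addition to [18]. Without it, computing the factors contains a difficult decoding problem, even when $g$ is known.

**Proposition 2:** *Let $H$ be a binary matrix with $d$ columns and at most $w$ ones in each row and column. Let $b$ have i.i.d. Bernoulli($q$) entries, with $0<q<1/2$. There is a noiseless one-layer model satisfying (A1) and (A2) with $\epsilon=0$ and $B=B(w,q)$, for which the following holds. An estimator with $[\![\hat z-z]\!]^2\le\beta$ yields a randomized decoder of $b$ from $Hb \bmod 2$ with bit error rate at most $C\beta$. Conversely, a decoder with bit error rate $\beta$ yields an estimator with $[\![\hat z-z]\!]^2\le C\beta$. Both reductions take polynomial time.*

**Proof:** Put $\lambda=q/(1-q)$. Draw $\varphi_i\in[0,1)$ independently with density proportional to $\lambda^{\varphi_i}$. Then $t_i=b_i+\varphi_i$ has density proportional to $\lambda^{t_i}$ on $[0,2)$, and its standardization $z_i$ satisfies (A1).

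Let $x=(\exp(2\pi\mathrm i\,t),\exp(\pi\mathrm i\,Ht))$, computed entrywise and read as a real vector. Then $J^TJ=\pi^2\operatorname{Var}(t_1)(4I+H^TH)$ is constant, and $\|H\|_{\rm op}\le w$.

The vector $x$ and the pair $(\varphi,Hb\bmod2)$ are easily computed from each other, and $\varphi$ is independent of $b$. To decode, draw $\varphi$, form $x$, estimate $t$, subtract $\varphi$ and round. To estimate $t$, decode and add $\varphi$. ∎

A version of Theorem 1 allowing an arbitrary encoder would therefore decode every sparse parity-check code to small bit error, in polynomial time, whenever the optimal decoder's error is small enough. No such algorithm is known. This is evidence that (A3) cannot simply be dropped, though it is not a proof.

## 4 Why does the algorithm work?

We use standard facts about the Poincaré inequality $\operatorname{Var}\phi(X)\le B\,\mathbb E\|\nabla\phi(X)\|^2$ [1, 6]. It passes to products with the same constant, and to $C^1$, $L$-Lipschitz images with constant $L^2B$. It implies exponential tails for Lipschitz functions, and
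$$\|\phi-\mathbb E\phi\|_{L^r}\le Cr\,\|\nabla\phi\|_{L^r}\qquad(r\ge2).\tag{3}$$
In particular, $z$, $g(z)$, $x$ and all hidden layers satisfy it with constant $C$.

### 4.1 Shallow networks have low degree

**Lemma 1:** *Let $X$ satisfy a Poincaré inequality with constant $B$. Let $f$ be a network of complexity $B$ with one output, and let $\eta>0$. There is a polynomial $p$ of degree at most $K=K(B,\eta)$ such that*
$$\mathbb E(p-f)(X)^2+\mathbb E\|\nabla(p-f)(X)\|^2\le\eta^2,\qquad\mathbb E\|D^jp(X)\|^2\le K\quad(j\ge1).$$

**Proof:** We first treat one layer. Let $u$ be its pre-activation and $\sigma_i(u)$ its outputs. Write $\|\cdot\|_r$ for the $L^r$ norm under the law of $u$.

*Step 1: one gate.* Fix $r$ and $\eta_1\in(0,1)$. We claim there are polynomials $q_i$, each depending only on the block that feeds $\sigma_i$, with $\|\nabla\sigma_i-\nabla q_i\|_r\le\eta_1$. After centering each block at its mean, they come from a finite list determined by $B,r,\eta_1$.

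Choose $a=a(B,r)>0$ so that every centered block $v$ has $\mathbb E\exp(ra\|v\|)\le2$. Consider the Banach space of continuous vector fields $V$ with $\exp(-a\|t\|)V(t)\to0$ at infinity, under the corresponding weighted supremum norm. By Arzelà–Ascoli, the gradients of all gate outputs form a precompact subset. It therefore suffices to show that each is a limit of gradients of polynomials.

A continuous functional on this space is a vector measure $\nu$ with $\int\exp(a\|t\|)\,d|\nu|<\infty$. Suppose it annihilates the gradients of polynomials. Then the Fourier transform of $\operatorname{div}\nu$ is real analytic with zero Taylor series, so $\operatorname{div}\nu=0$. By cutting off and mollifying, $\nu$ annihilates the gradient of every Lipschitz $C^1$ function. The Hahn–Banach theorem gives the claim.

*Step 2: Wick products.* For functions $\phi_1,\dots,\phi_k$ of $u$, define ${:}\phi_1\cdots\phi_k{:}$ as the coefficient of $t_1\cdots t_k$ in the formal series
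$$\exp\Big(\sum_at_a\phi_a\Big)\Big/\,\mathbb E\exp\Big(\sum_at_a\phi_a\Big).$$
This product is symmetric and multilinear, and has mean zero for $k\ge1$. Its gradient is the sum over $a$ of $\nabla\phi_a$ times the Wick product with $\phi_a$ omitted.

Let each $\phi_i^a$ depend only on the block of $\sigma_i$. For a tensor $A$, put
$$Y=\sum_{i_1,\dots,i_k}A_{i_1\dots i_k}\,{:}\phi^1_{i_1}\cdots\phi^k_{i_k}{:}\,.$$
We claim that for $r\ge2$,
$$\|Y\|_r+\|\nabla Y\|_r\le C(B,k,r)\,\|A\|\prod_{a=1}^k\max_i\|\nabla\phi_i^a\|_{2^kr}.\tag{4}$$
This is trivial for $k=0$. For $k\ge1$ we have $\nabla Y=\sum_{a,i}Y_{a,i}\nabla\phi_i^a$, where $Y_{a,i}$ is the sum of order $k-1$ given by the slice $i_a=i$ of $A$. Gradients belonging to different blocks are orthogonal, so pointwise
$$\|\nabla Y\|^2\le kB\sum_{a,i}Y_{a,i}^2\|\nabla\phi_i^a\|^2.$$
The triangle inequality in $L^{r/2}$ and Hölder's inequality give
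$$\|\nabla Y\|_r^2\le kB\sum_{a,i}\|Y_{a,i}\|_{2r}^2\,\|\nabla\phi_i^a\|_{2r}^2.$$
For each $a$, the squared norms of the slices add up to $\|A\|^2$. Induction now bounds $\nabla Y$, and (3) bounds $Y$.

*Step 3: one layer.* Let $\Psi$ be a polynomial of degree $k$ in $h=\sigma(u)$, with $\mathbb E\|D^j\Psi(h)\|^2\le L$ for $j\ge1$. Then
$$\Psi=\mathbb E\Psi+\sum_{j=1}^k\frac1{j!}\sum_{i_1,\dots,i_j}\mathbb E[\partial_{i_1}\cdots\partial_{i_j}\Psi]\;{:}h_{i_1}\cdots h_{i_j}{:}\,,$$
because the two sides are polynomials in $h$ whose derivatives of every order have the same means.

Replace each Wick product of the $\sigma_i$ by the Wick product of the $q_i$, taking $r=2^{k+1}$ in Step 1. This gives a polynomial $\Psi'$ in $u$. Replacing one factor at a time and applying (4),
$$\|\nabla(\Psi\circ\sigma-\Psi')\|_2\le C(B,k)\sqrt L\,\eta_1.$$

We also need to bound the derivatives of $\Psi'$. The $l$-th derivative of one of its Wick sums is a sum over the ways to distribute $l$ differentiations among the factors. Fix one way. Let $S$ be the set of differentiated factors, with factor $a$ differentiated $l_a$ times. Up to the order of indices, the term is
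$$\sum_{i_S}Y_{S,i_S}\bigotimes_{a\in S}D^{l_a}q_{i_a},$$
where $Y_{S,i_S}$ is the Wick sum of the corresponding slice. Tensors belonging to different tuples of blocks are orthogonal. So the squared norm of the term is at most
$$B^{|S|}\sum_{i_S}Y_{S,i_S}^2\prod_{a\in S}\|D^{l_a}q_{i_a}\|^2.$$
By Hölder's inequality, (4) and the finiteness of the list in Step 1, its mean is bounded in terms of $B,k,L,\eta_1$. So is the degree of $\Psi'$.

*Step 4: all layers.* Substituting $u=Wh'+b$ turns $\Psi'$ into a polynomial in the previous layer $h'$, and multiplies $\|D^j\Psi'\|$ by at most $B^j$. Start with the identity function of the output, and apply Step 3 from the last layer to the first. Choose $\eta_1$ anew at each layer, so that the gradient error there is at most $\eta/C$. Every pre-activation is a $C$-Lipschitz function of the input, so these errors add up to the required bound on $\nabla(p-f)$. Finally, match the means of $p$ and $f$ and apply the Poincaré inequality. ∎

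### 4.2 Both programs have good feasible points

The encoder in (A3) may stretch directions normal to the manifold, and so violate (1). One Gauss–Newton step repairs this, and that step is itself a shallow network.

**Lemma 2:** *For suitable $K_1$ and $C_1$, and for $s\le1/K$, the set $\mathcal P$ contains maps $F_0,\Phi_0:\mathbb R^n\to\mathbb R^d$ that satisfy the constraints of (1) and (2), respectively, with the right-hand sides halved. Moreover,*
$$\operatorname{tr}\operatorname{Cov}F_0\ge\operatorname{tr}G-C\epsilon d,\qquad[\![D\Phi_0\,J-\tau]\!]\le C/\kappa.$$

**Proof:** Let $g$ have weights $W_l$, gates $\sigma_l$ and pre-activations $u_l$, for $l=1,\dots,L$. For $v\in\mathbb R^n$, let $\hat u_l$ be the pre-activations of $g$ at the input $e(v)$. Define
$$w_L=v-g(e(v)),\qquad w_{l-1}=W_l^TD\sigma_l(\hat u_l)^T\tanh(w_l),\qquad e_*(v)=e(v)+G^{-1}w_0,$$
with tanh applied entrywise. Since $g$ is smooth, $(u,w)\mapsto D\sigma_l(u)^T\tanh(w)$ is a layer of admissible gates. Identity gates carry the intermediate vectors. Hence $e_*$ is a network of complexity $C$.

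Evaluate at $v=g(z)$ and put $\rho=\|e(v)-z\|$. Then $\|\hat u_l-u_l\|+\|w_l\|\le C\rho$, and so $\|e_*(v)-z\|\le C\rho$. The following block-diagonal matrices have Frobenius norm at most $C\rho$:

- $D\sigma_l(\hat u_l)-D\sigma_l(u_l)$;
- $I-\operatorname{diag}\tanh'(w_l)$;
- the contraction of $D^2\sigma_l(\hat u_l)$ with $\tanh(w_l)$.

Every matrix in the chain rule has operator norm at most $C$. Thus, up to Frobenius errors $C\rho$,
$$Dw_L=I-J\,De,\qquad Dw_{l-1}=W_l^TD\sigma_l(u_l)^TDw_l,\qquad Dw_0=J^T(I-J\,De).$$
To the same accuracy, $De_*=G^{-1}J^T+G^{-1}(G-J^TJ)De$. By (A2) and (A3),
$$[\![e_*-z]\!]+[\![De_*-G^{-1}J^T]\!]\le C\epsilon.\tag{5}$$

Next, let $\psi_i'$ be a $B$-Lipschitz extension of $\min(\tau_i,\kappa)$ to $\mathbb R$, with values in $[0,\kappa]$. Let $\psi$ apply the antiderivatives $\psi_i$ coordinatewise. Then $\psi\circ e_*$ is a network of complexity $C\kappa$. Put $V=\operatorname{diag}(\psi_i'(z_i))\,G^{-1}J^T$. By (5), (A2) and the bound $\mathbb E\tau_i^4\le C$,
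$$\|V\|_{\rm op}\le C\kappa,\qquad[\![D(\psi\circ e_*)-V]\!]\le C\kappa\epsilon,\qquad[\![VJ-\tau]\!]\le C\kappa\epsilon+C/\kappa.\tag{6}$$

Apply Lemma 1, with $X=g(z)$ and $\eta=\epsilon$, to each coordinate of $e_*$ and of $\psi\circ e_*$. To handle the noise, replace each resulting polynomial $p$ by $\tilde p=\exp(-s^2\Delta/2)p$. Then $\mathbb E_\xi\,\tilde p(v+s\xi)=p(v)$, and the Hermite expansion gives
$$\mathbb E_\xi\big(\tilde p(v+s\xi)-p(v)\big)^2=\sum_{j\ge1}\frac{s^{2j}}{j!}\|D^jp(v)\|^2.$$
The same identity holds for the partial derivatives of $p$. For $s\le1/K$, we obtain polynomial maps $\tilde e$ and $\Phi_0$ that, evaluated at the noisy $x$, satisfy (5) and (6) in place of $e_*$ and $\psi\circ e_*$.

Taylor's formula gives $D^jp(0)=\sum_l\mathbb E\big[D^{j+l}p(X)(-X)^{\otimes l}\big]/l!$. So the nonconstant coefficients are at most $(nd)^K$, which fixes $K_1$. The claims about $\Phi_0$ follow from (6), since $\kappa\epsilon\le1/\kappa$.

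Take $F_0=G^{1/2}\tilde e$ and $V_0=G^{-1/2}J^T$. The bounds on the variance and on $\mathbb E\|DF_0\|^2$ follow from (5). Also,
$$\mathbb E\operatorname{tr}(V_0^TV_0-I)_+=\mathbb E\operatorname{tr}(V_0V_0^T-I)_+\le\sqrt d\;\mathbb E\|V_0V_0^T-I\|\le C\epsilon d.$$
The function $\operatorname{tr}(\cdot)_+$ is 1-Lipschitz in the nuclear norm. The nuclear norm of $DF_0^TDF_0-V_0^TV_0$ is at most $\|DF_0-V_0\|(\|DF_0\|+\|V_0\|)$, which has mean at most $C\epsilon d$. This proves the remaining constraint. ∎

Call a map an *approximate solution* of (1) or (2) if it meets two conditions. First, it satisfies the constraints with the right-hand sides doubled. Second, its objective is at most $\epsilon d$ worse than that of any map satisfying them with the right-hand sides halved. The next two lemmas need only approximate solutions.

### 4.3 Maximal variance forces linearity

**Lemma 3:** *If $F$ approximately solves (1), then there is an orthogonal matrix $R$ with*
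$$[\![y-Rz]\!]+[\![\hat J-JR^T]\!]\le C\delta.$$

**Proof:** Put $f(z)=\mathbb E[F\mid z]$. We may assume $s\le\epsilon$, so the Gaussian Poincaré inequality gives $[\![F-f]\!]\le C\epsilon$. Write $\operatorname{Var}$ for the trace of the covariance. Comparison with $F_0$ gives
$$\operatorname{Var}f\ge\operatorname{tr}G-C\epsilon d.$$

Since $(t-1)_+^2\le(t^2-1)_+$ for $t\ge0$, feasibility gives $[\![DF-U]\!]\le C\sqrt\epsilon$. Let $\gamma_i=\sqrt{G_{ii}}$. Write $\partial_if=a_i+b_i$, where $a_i$ is the projection of $\partial_if$ onto the ball of radius $\gamma_i$. We have $Df=\mathbb E[DF\mid z]\,J$, the matrix $U$ is a contraction, and column $i$ of $J$ has norm at most $\gamma_i+\sqrt B\,|(J^TJ-G)_{ii}|$. Therefore
$$\sum_i\mathbb E\|b_i\|^2\le C\epsilon d.\tag{7}$$

*Step 1: $f$ is almost additive.* As a function of $z_i$ alone, $f$ is a $\gamma_i$-Lipschitz curve plus a curve with derivative $b_i$. Writing $\operatorname{Var}_i$ for the variance in $z_i$ alone,
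$$(\mathbb E\operatorname{Var}_if)^{1/2}\le\gamma_i+(B\,\mathbb E\|b_i\|^2)^{1/2}.$$
By (7), $\sum_i\mathbb E\operatorname{Var}_if\le\operatorname{tr}G+C\sqrt\epsilon\,d$.

The orthogonal decomposition $f=\sum_{S\subseteq[d]}f_S$ for independent variables [14] satisfies
$$\operatorname{Var}f=\sum_{S\ne\emptyset}\mathbb E\|f_S\|^2,\qquad\sum_i\mathbb E\operatorname{Var}_if=\sum_S|S|\,\mathbb E\|f_S\|^2.$$
Its singleton terms are the centered functions $\mathbb E[f\mid z_i]$. Hence
$$\sum_i\operatorname{Var}\mathbb E[f\mid z_i]\ge2\operatorname{Var}f-\sum_i\mathbb E\operatorname{Var}_if\ge\operatorname{tr}G-C\sqrt\epsilon\,d.\tag{8}$$

*Step 2: the additive terms are almost straight.* Let $\alpha_i(t)=\mathbb E[a_i\mid z_i=t]$, and let $A_i$ be an antiderivative. Put $\beta_i=\gamma_i^2-\operatorname{Var}A_i(z_i)\ge0$. By (7), (8) and the Poincaré inequality, $\sum_i\beta_i\le C\sqrt\epsilon\,d$.

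Let $k_i(t,t')=\Pr(z_i\le\min(t,t'))\Pr(z_i>\max(t,t'))$. Hoeffding's covariance identity gives $\iint k_i=1$ and
$$\beta_i=\iint k_i(t,t')\big(\gamma_i^2-\langle\alpha_i(t),\alpha_i(t')\rangle\big)\,dt\,dt'.$$
The expression in parentheses lies in $[0,2B]$. If $t$ and $t'$ both lie between the $\omega$ and $1-\omega$ quantiles of $z_i$, then $k_i\ge\omega^2\ge\omega^2p_i(t)p_i(t')/B^2$. The remaining pairs have probability at most $4\omega$. Integrating the same expression against $p_i(t)p_i(t')$ therefore gives
$$\gamma_i^2-\|\mathbb Ea_i\|^2\le B^2\beta_i/\omega^2+8B\omega.$$

Take $\omega=\epsilon^{1/6}=\delta^2$ and sum over $i$. The matrix $M=\mathbb E[UJ]$ is within $C\sqrt{\epsilon d}$ of the matrix with columns $\mathbb Ea_i$. So $\|M\|^2\ge\operatorname{tr}G-C\delta^2d$.

On the other hand, $\mathbb E\|J\|^2\le\operatorname{tr}G+\epsilon d$. Expanding the squares and using $\|U\|_{\rm op}\le1$, both $\mathbb E\|UJ-M\|^2$ and $\mathbb E\|U^TM-J\|^2$ are at most $\mathbb E\|J\|^2-\|M\|^2\le C\delta^2d$. The first bound gives $[\![Df-M]\!]\le C\delta$. With the Poincaré inequality we conclude that
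$$[\![F-Mz]\!]+[\![U^TM-J]\!]\le C\delta.\tag{9}$$

*Step 3: whitening.* Write $X\approx Y$ for $[\![X-Y]\!]\le C\delta$. By (9), $M^TM=\mathbb E[J^TU^TM]\approx G$. Take a polar decomposition $M=Q(M^TM)^{1/2}$ with $Q^TQ=I$. Since $\|(M^TM)^{1/2}-G^{1/2}\|\le\sqrt B\,\|M^TM-G\|$, we have $M\approx QG^{1/2}$.

Hilbert–Schmidt operators satisfy $\|(X^*X)^{1/2}-(Y^*Y)^{1/2}\|\le\sqrt2\,\|X-Y\|$ [2]. Apply this to the maps $v\mapsto\langle v,F\rangle$ and $v\mapsto\langle v,QG^{1/2}z\rangle$ into $L^2$. We get $(\operatorname{Cov}F)^{1/2}\approx QG^{1/2}Q^T$.

By the Hoffman–Wielandt inequality, $\hat Q\Lambda\hat Q^T$ is closest to $(\operatorname{Cov}F)^{1/2}$ among symmetric rank-$d$ matrices whose nonzero eigenvalues lie in $[B^{-1/2},B^{1/2}]$. Hence $\hat Q\Lambda\hat Q^T\approx QG^{1/2}Q^T$. Multiplying on the right by $Q$ gives
$$\hat Q\Lambda R_0\approx QG^{1/2},\qquad R_0=\hat Q^TQ.$$
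It follows that $d-\|R_0\|^2=\|(I-\hat Q\hat Q^T)Q\|^2\le C\delta^2d$. Since $R_0$ is a contraction, its orthogonal polar factor $R$ satisfies $R\approx R_0$. Thus $M\approx\hat Q\Lambda R$, and (9) gives both claims. ∎

### 4.4 The Stein kernel marks the axes

**Lemma 4:** *If, in addition, $\Phi$ approximately solves (2), then $\|\Pi-\Pi_0\|^2\le C\delta^{1/2}d$.*

**Proof:** Consider any $\Phi$ satisfying the doubled constraint, and put $H=D\Phi\,JR^T$. The matrix $D\Phi$ is the sum of a part with operator norm at most $C\kappa$ and a part with $[\![\cdot]\!]\le C\kappa\epsilon$. Both $J$ and $\hat J$ have bounded operator norm. Lemma 3 and the Poincaré inequality give
$$[\![D\Phi\,\hat J-H]\!]\le C\kappa\delta,\qquad[\![H]\!]+[\![\Phi-\mathbb E\Phi]\!]\le C\kappa.$$
The Stein identity, applied in each coordinate of $z$, gives $\mathbb E\langle Rz,\Phi\rangle=\mathbb E\langle R\tau R^T,H\rangle$. Since $[\![y-Rz]\!]\le C\delta$, the objective of (2) divided by $d$ equals
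$$[\![H-R\tau R^T]\!]^2-[\![\tau]\!]^2$$
up to an error $C\kappa^2\delta$.

Compare the approximate solution with $R\Phi_0$. This gives $[\![H-R\tau R^T]\!]^2\le C(\kappa^{-2}+\kappa^2\delta)\le C\delta^{1/2}$. Hence
$$[\![T-T_0]\!]\le C\delta^{1/4},\qquad T_0=\sum_i(\tau_i(z_i)-1)\,r_ir_i^T.$$

By the choice of $\Pi$, we have $[\![(I-\Pi)T]\!]\le[\![(I-\Pi_0)T]\!]\le C\delta^{1/4}$. Therefore $[\![(I-\Pi)T_0]\!]\le C\delta^{1/4}$. The coefficients of $T_0$ are independent and centered, with variance at least $1/B$. Since both projectors have rank $d$,
$$\|\Pi-\Pi_0\|^2=2\sum_i\|(I-\Pi)r_ir_i^T\|^2\le2B\,\mathbb E\|(I-\Pi)T_0\|^2\le C\delta^{1/2}d.\qquad∎$$

### 4.5 Reading off the axes

**Lemma 5:** *Suppose $\|\Pi-\Pi_0\|^2\le\theta^8d$, where $\theta$ is below a universal constant. Given $\Pi$ and $\theta$, one can compute an orthogonal matrix $O$ in time $(2d)^{O(\theta^{-6})}$ such that, with probability at least $0.99$, $\|O-RP^T\|\le C\theta\sqrt d$ for some signed permutation $P$.*

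**Proof:** *Step 1: candidates.* Let $S_1,\dots,S_d$ be an orthonormal basis of the range of $\Pi$. Let $E$ project onto the eigenvectors of $\sum_lS_l^2$ with eigenvalue at most $\theta^{-4}$. That sum has trace $d$, so $\operatorname{rank}(I-E)\le\theta^4d$.

Call $i$ *good* if $\|(I-\Pi)r_ir_i^T\|\le\theta$ and $\|(I-E)r_i\|\le\theta$. All but $2\theta^2d$ indices are good.

Draw $\Gamma=\sum_l\zeta_l\,ES_lE$ with independent standard Gaussian $\zeta_l$. For symmetric $d\times d$ matrices $X_l$, one has $\mathbb E\|\sum\zeta_lX_l\|_{\rm op}\le(2\log(2d)\,\|\sum X_l^2\|_{\rm op})^{1/2}$ [29, Theorem 4.1.1]. Thus
$$\mathbb E\|\Gamma\|_{\rm op}\le\mu:=\theta^{-2}\sqrt{2\log(2d)}.$$

Fix a good $i$, and let $S$ be $\Pi(r_ir_i^T)$ normalized. Then $\|ESE-r_ir_i^T\|\le4\theta$. We can write $\Gamma=\zeta\,ESE+\Gamma'$, with $\zeta$ standard Gaussian and independent of $\Gamma'$. Jensen's inequality gives $\mathbb E\|\Gamma'\|_{\rm op}\le\mu$.

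With probability at least $(2d)^{-O(\theta^{-6})}$, both $\zeta\ge2\mu/\theta$ and $\|\Gamma'\|_{\rm op}\le2\mu$ hold. In that case $\|\Gamma/\zeta-r_ir_i^T\|_{\rm op}\le5\theta$, and the top eigenvector of $\Gamma$ is within $10\theta$ of $\pm r_i$. Collect the top eigenvectors of $(2d)^{O(\theta^{-6})}$ independent draws. With probability at least $0.99$, this list contains such a vector for every good $i$.

*Step 2: selection.* We accept unit vectors one at a time. Let $A=\sum uu^T$, summed over the vectors accepted so far. Let $Z$ project onto the eigenvectors of $A$ with eigenvalue above $\theta^{-4}$. Search the list for a $v$ such that $u=(I-Z)v/\|(I-Z)v\|$ is defined and passes two tests:
$$\|(I-\Pi)uu^T\|\le50\theta,\qquad|\langle u,u'\rangle|\le0.9\ \text{ for every accepted }u'.$$
Accept $u$ and repeat. Stop when $d$ vectors are accepted or no candidate passes. Throughout, $\operatorname{rank}Z\le\theta^4d$. Each new vector is orthogonal to the range of $Z$, so $\|A\|_{\rm op}\le\theta^{-4}+1\le2\theta^{-4}$.

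First we show that few accepted vectors are wrong. For symmetric $X$,
$$\sum_u\langle uu^T,X\rangle^2\le\sum_u\|Xu\|^2\le2\theta^{-4}\|X\|^2.$$
Consequently $\sum_u\|(\Pi-\Pi_0)uu^T\|^2\le2\theta^4d$. So all but $2\theta^2d$ accepted vectors satisfy $\|(I-\Pi_0)uu^T\|\le51\theta$. For these, $\sum_i\langle u,r_i\rangle^4\ge1-(51\theta)^2$, which puts $u$ within $C\theta$ of some $\pm r_i$. The second test makes these indices distinct.

Next we show that the procedure cannot stop much too early. Suppose no candidate passes. At least $(1-3\theta^2)d$ good indices have $\|Zr_i\|\le\theta$. For each of them, some candidate gives a $u$ within $22\theta$ of $\pm r_i$, and this $u$ passes the first test. It must then fail the second, so some accepted $u'$ has $|\langle u',r_i\rangle|>0.8$. A unit vector can do this for only one $i$. Hence at least $(1-3\theta^2)d$ vectors were accepted.

In either case, at least $(1-5\theta^2)d$ accepted vectors are within $C\theta$ of distinct axes. Use the accepted vectors as columns, padded with zeros to a $d\times d$ matrix. This matrix is within $C\theta\sqrt d$ of some $RP^T$. Let $O$ be the nearest orthogonal matrix, which at most doubles the error. ∎

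### 4.6 Finite samples

Condition on the earlier batches. Every objective, constraint and moment used in a step is a sum of at most $(nd)^K$ products of at most two expectations $\mathbb E\,\ell(\vartheta,x)$. The parameter $\vartheta$ ranges over a set of dimension and diameter at most $(nd)^K$. The size of $\ell$, and its Lipschitz constant in $\vartheta$, are at most $(nd)^K(1+\|x\|)^K$. This envelope has second moment at most $(nd)^{K}$, after increasing $K$.

For such a Lipschitz parametric class, averages over $m$ samples have expected uniform error at most $(nd)^K/\sqrt m$ [30, Example 19.7 and Corollary 19.35]. Polynomially many samples therefore give any required inverse-polynomial accuracy in all four steps, with probability at least $0.95$.

The empirical programs are convex, with polynomially bounded dimension, diameter and Lipschitz constants. The subgradient method with functional constraints solves them to inverse-polynomial accuracy in polynomial time [27, Section 3.2]. Its outputs are approximate solutions in the sense of Section 4.2.

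Errors of size $\epsilon$ in $\mathbb EF$ and $(\operatorname{Cov}F)^{1/2}$ change only the constants in Lemma 3. An error of $\epsilon d$ in the optimality of $\Pi$ changes only the constant in Lemma 4. This completes the proof of Theorem 1.

## 5 Related Work

Our starting point is the theorem of Horan et al. [18]. Buchholz, Besserve and Schölkopf [7] extended identifiability to conformal maps. The closest result to ours is by Buchholz and Schölkopf [8], who prove approximate identifiability for generators that are nearly isometric on average. They work with the exact data distribution, their constants depend on $d$, and their unmixing map is defined by an optimization over diffeomorphisms. Nelson et al. [26] prove near-identifiability for bi-Lipschitz decoders. These results cover more general generators than ours, but none gives a polynomial-time algorithm.

Among finite-sample results, the minimax bounds of Arias-Castro and Chau [3] are governed by the covering radius of the sample, and so require dense sampling. The bounds of Jiang [20] for nonlinear ICA use auxiliary variables. Chen, Li, Li and Zhang [10] give efficient algorithms for certain polynomial transformations of a Gaussian, with the aim of learning the transformation rather than the latent variables.

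Program (1) is a version of the maximum variance unfolding of Weinberger and Saul [31], whose continuum limit was studied in [4]. We constrain Jacobians instead of the edges of a neighbor graph, in the spirit of Galerkin methods for Laplacians [9]. Comparing a total variance with coordinatewise variances, as in Lemma 3, goes back to Enflo [15] and to Efron and Stein [14]. Program (2) adapts the variational construction of Stein kernels by Courtade, Fathi and Pananjady [11].

Replacing activations by polynomials is a standard tool in supervised learning [16], and Daniely, Srebro and Vardi [12] use it for deep networks with random weights. Step 1 of Lemma 1 is classical weighted polynomial approximation. Wick products for general laws appear in [5]. The idea of controlling polynomials by repeated Poincaré inequalities comes from [1, 22, 23].

The first step of Lemma 5 is the random contraction of Ma, Shi and Steurer [25], with the truncation idea of Schramm and Steurer [28]. Their guarantees assume an error of small spectral norm. Our error is small only on average, which is why we add the selection step.

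## 6 Conclusions and Limitations

For shallow networks with a shallow encoder, quantitative forms of the two assumptions that make disentanglement identifiable also make it achievable in polynomial time. Dense sampling is not needed, and the guarantee tolerates a small constant error per factor in the isometry.

The result concerns complexity, and we do not offer it as a practical method. The exponent $K$ comes from a compactness argument iterated over layers, and we have not estimated it. The permitted noise level $1/K$ is independent of the dimensions but correspondingly small. The exponent $1/96$ has not been optimized. We report no experiments.

Like the MCC itself, the guarantee is an average, so a small fraction of the factors may be missed. It does not cover ReLU gates, or depth and norms that grow with $d$. Local isometry also remains a real restriction, which fails for natural pairs of factors such as hue and scale [17].

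Lemmas 3–5 apply to any space of smooth features of polynomial growth that contains the two maps of Lemma 2. Finding small spaces of this kind for natural images is a natural next step.
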